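\documentclass[a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{Def}[teo]{Definition}
\newtheorem{assumption}[teo]{Assumption}
\newtheorem{oss}[teo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Nearly First-Order Error Estimates in Discrete-Time Constrained Stochastic Optimal Control with $C^{1,1}$ Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the error made when a finite horizon control problem for a diffusion is replaced by dynamic programming with time step $h$. The diffusion coefficient may be controlled and degenerate, and the control set may be nonconvex and state-dependent. We assume uniform $C^{1,1}$ bounds on the data and uniform independence of the active constraints, but no regularity of the value function. The algorithm built on a Milstein-type scheme then has uniform error $O(h\log^3(1/h))$, and every order below one is attained with a fixed finite set of disturbances. For a constant control set, the bound $O(h\log^3(1/h))$ also holds for the loss due to piecewise constant controls, and the power of $h$ is optimal. An example shows that with dependent constraints the error can be at least of order $\sqrt h$. We close with an asset-allocation problem.
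\end{abstract}

\begin{quote}\small
{\bf Key words.} Stochastic control, Dynamic Programming, Error estimates, Degenerate diffusions, Piecewise constant policies, Multifunctions.\\
{\bf AMS subject classifications.} 49L20, 93E20, 49M25, 65M15, 65C30.
\end{quote}

\vspace*{10pt}

We study the accuracy of the discrete-time dynamic programming (DP) algorithm as an approximation of a stochastic control problem in continuous time. Papi and Sbaraglia \cite{PS} considered this algorithm when the controls lie on a manifold and obey state-dependent inequality constraints. They proved that the admissible control sets, and hence the value functions, are Lipschitz continuous, with a view to a priori error estimates. Here we ask what order such an estimate can have.

For degenerate diffusions the question is difficult even when the control set is constant. For Lipschitz data, Krylov \cite{K99} proved that piecewise constant controls lose at most $O(h^{1/6})$, and Jakobsen, Picarelli and Reisinger \cite{JPR} improved this to $O(h^{1/4})$. Related regularization arguments underlie the error bounds in \cite{K00,BJ,KLP,PR,JM}. Order one is classical if the value function is smooth enough, and it holds for deterministic problems under semiconcavity assumptions \cite{CI}. However, the value function need not be differentiable even when the data are $C^\infty$. We know of no published bound of order above $1/2$ for general degenerate problems with controlled diffusion under assumptions on the data alone.

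We prove that uniformly $C^{1,1}$ data, that is, one more derivative than in \cite{K99,JPR}, give order one up to a logarithmic factor. This holds for the DP algorithm based on a Milstein-type scheme (Theorem \ref{MAIN}) and, when the control set is constant, for piecewise constant controls (Corollary \ref{PC}). If the disturbances only reproduce the Brownian moments up to degree $D$, the order is at least $(D-1)/(D+2)$, up to a logarithm (Theorem \ref{FINITE}). Constraints of the form used in \cite{PS} are allowed if they are $C^{1,1}$, the manifold is $C^2$, and the active constraints are uniformly independent. We do not treat pure state constraints, and we do not know whether the logarithms are necessary.

As in \cite{K99,K00}, we smooth the discrete value function to obtain a supersolution of the continuous problem. The usual argument then pays a consistency error, which grows as the smoothing radius shrinks. We change it in two ways.

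First, we invert the consistency error instead of estimating it. Up to a negligible remainder, the Euler--Maclaurin expansion writes the generator of the smoothed function as an average of the discrete Bellman inequalities with a \emph{positive} weight. This allows a radius close to $\sqrt h$.

Second, isotropic smoothing at that radius would still cost $\sqrt h$ at a kink. We therefore choose the covariance of the Gaussian kernel at each point by a minimization with a $\log\det$ barrier, a device familiar from optimal design \cite{KW}. The minimizer is automatically wide enough in every direction in which a control can produce noise, and it is free to be thin across a kink. We also use inf-convolution \cite{LL} and Filippov's iteration \cite{Fi}.

Section \ref{MODEL} describes the problem and the algorithm. Section \ref{SETS} verifies our hypothesis for inequality constraints, and Section \ref{NOT} fixes the notation. Section \ref{EST} contains the error estimates and their proofs. Section \ref{SHARP} gives three examples that delimit them, and Section \ref{APP} treats a portfolio problem with a regulatory constraint.

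\section{The Control Problem and the Dynamic Programming Algorithm}\label{MODEL}

Let $\M$ be a compact metric space. For $x\in\R^m$ let $U(x)\subset\M$ be nonempty, and suppose that the graph $\G=\{(x,u):u\in U(x)\}$ is closed. Let $W=(W^1,\dots,W^d)$ be a Brownian motion for a filtration $(\F_t)$, and put $W^0_t=t$. A progressively measurable pair $(X,u)$ is \emph{admissible} from $x$ if
\begin{equation}\label{SDE}
dX_t=\sum_{j=0}^d\s_j(X_t,u_t)\,dW^j_t,\qquad X_0=x,\qquad u_t\in U(X_t)\ \text{a.e.}
\end{equation}
Given a horizon $T$ and a utility $g$, the value $V(x)$ is the supremum of $\E[g(X_T)]$ over these pairs.

\begin{assumption}\label{A}
There are a constant $K$ and maps $S_j:\G\to\R^{m\times m}$, $j=0,\dots,d$, with the following properties.
\begin{description}
\item[$i)$] The maps $\s_j:\G\to\R^m$ and $S_j$ are continuous and bounded by $K$.
\item[$ii)$] For every $(x,u)\in\G$ and $z\in\R^m$ there is $u'\in U(x+z)$ such that, for all $j$,
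\begin{equation}\label{COMP}
\begin{aligned}
|\s_j(x+z,u')-\s_j(x,u)-S_j(x,u)z|&\le K|z|^2,\\
\|S_j(x+z,u')-S_j(x,u)\|&\le K|z|.
\end{aligned}
\end{equation}
We call $u'$ a \emph{companion} of $(x,u)$ at $x+z$.
\item[$iii)$] $g\in C^1(\R^m)$, $|\nabla g|\le K$ and $Lip(\nabla g)\le K$.
\end{description}
\end{assumption}

\begin{oss}\label{CONST}
Let $U(x)\equiv\M$. Suppose that $\s_j$ and $D_x\s_j$ are bounded and continuous, and that $D_x\s_j$ is Lipschitz in $x$ uniformly in $u$. Then $i)$ and $ii)$ hold with $S_j=D_x\s_j$ and $u'=u$. A running reward, or a dependence on time, with the same regularity can be included by adding a coordinate to the state.
\end{oss}

Let $h=T/N\le1/2$ and $t_k=kh$. For a disturbance $y=(y^j,y^{ij})\in\R^{d+d^2}$ define
\begin{equation}\label{F}
f(x,u,y)=x+h\s_0+\sqrt h\sum_{j=1}^d\s_jy^j+h\sum_{i,j=1}^dS_j\s_i\,y^{ij},
\end{equation}
where the coefficients are evaluated at $(x,u)$. The discrete system is $x_{k+1}=f(x_k,u_k,y_k)$, $u_k\in U(x_k)$, where the $y_k$ are independent copies of a random vector $y$. Its DP algorithm is
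\begin{equation}\label{DP}
J_N=g,\qquad J_k(x)=\sup_{u\in U(x)}\E[J_{k+1}(f(x,u,y))],\quad 0\le k<N.
\end{equation}

The \emph{Brownian law} is the law of $(W^j_1,\int_0^1W^i\,dW^j)$. With this law we always take for $y_k$ the corresponding rescaled integrals of $W-W_{t_k}$ over $[t_k,t_{k+1}]$. In the setting of Remark \ref{CONST}, (\ref{F}) is then Milstein's scheme \cite{Mi}.

A law has \emph{degree} $D$ if all its moments are finite and it agrees with the Brownian law on polynomials of degree at most $D$. By Tchakaloff's theorem \cite{BT}, for every $D$ there is such a law with finite support. Throughout, the law of $y$ has degree at least $2$. In particular $\E y=0$, and $(y^1,\dots,y^d)$ has identity covariance.

\section{The Admissible Control Sets}\label{SETS}

Since the $\s_j$ are bounded, a companion satisfies
\begin{equation}\label{LIPS}
|\s_j(x+z,u')-\s_j(x,u)|\le2K|z|.
\end{equation}
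Hence the compact sets $F(x)=\{(\s_0,\dots,\s_d)(x,u):u\in U(x)\}$ are Lipschitz in $x$ for the Hausdorff metric $d_H$. Condition $ii)$ is a second-order form of this property. We now verify it for sets given by inequalities.

Let $\mathcal N\subset\R^n$ be a closed $C^2$ submanifold without boundary, possibly $\R^n$ itself. Let ${\bf c}=(c_1,\dots,c_r)$ and
\[
U(x)=\{u\in\mathcal N:\ c_i(u,x)\le0,\ i=1,\dots,r\}.
\]
With $\Pi_u$ the orthogonal projection onto $T_u\mathcal N$, put
\[
G=D_u{\bf c}\;\Pi_u,\qquad Q=GG^\top+\diag(|c_1|,\dots,|c_r|).
\]
The matrix $Q$ is positive definite exactly when the differentials on $\mathcal N$ of the active constraints are linearly independent.

\begin{prop}\label{LICQ}
Suppose that the sets $U(x)$ are nonempty and lie in a fixed compact set $\M\subset\mathcal N$. Suppose that ${\bf c}$, the $\s_j$ and their first derivatives in $(x,u)$ are bounded and Lipschitz for $x\in\R^m$ and $u$ in any bounded subset of $\R^n$. If $Q\ge\lambda I$ on $\G$ for some $\lambda>0$, then $i)$ and $ii)$ of Assumption \ref{A} hold with
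\begin{equation}\label{SJ}
S_j=D_x\s_j+D_u\s_j\,M,\qquad M=-G^\top Q^{-1}D_x{\bf c}.
\end{equation}
\end{prop}

\begin{proof}
The matrix $M$ is bounded and Lipschitz on $\G$, and locally Lipschitz on a neighborhood of $\G$ in $\R^m\times\mathcal N$. Its range lies in $T_u\mathcal N$. Given $(x,u)\in\G$ and $z$, solve on $\mathcal N$ the equation
\[
\dot u_s=M(x+sz,u_s)z,\qquad u_0=u.
\]
Along the solution,
\[
\frac{d}{ds}\,{\bf c}(u_s,x+sz)=(GM+D_x{\bf c})z=\diag(|c_i|)\,Q^{-1}D_x{\bf c}\,z .
\]
By Gronwall's inequality each $c_i$ keeps its sign, or remains zero. The solution therefore stays in $\G$ and exists up to $s=1$. The control $u'=u_1$ satisfies $|u'-u|\le C|z|$ and $|u'-u-M(x,u)z|\le C|z|^2$. Taylor's formula now gives (\ref{COMP}).
\end{proof}

The second term of $S_j$ corresponds to following the linear rule $u_k+M(x_k,u_k)(X_t-x_k)$ between two decision dates. Section \ref{SHARP} shows that this term cannot be omitted.

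\section{Notations and Definitions}\label{NOT}

Assumption \ref{A} is in force in this section and the next.

\begin{enumerate}
\item Constants may depend on $K,T,m,d$, on the laws of the disturbances and on $D$. They do not depend on $h$, or on the parameter $\tau$ introduced below, unless we say so. We write $\|\cdot\|_p$ for the $L^p$ norm of a random vector.
\item For $(x,u)\in\G$, let $\s$ be the $m\times d$ matrix with columns $\s_1,\dots,\s_d$, and let
\[
B=B(y)=I+hS_0+\sqrt h\sum_{j=1}^dS_jy^j .
\]
\item The \emph{tangent diffusion} at $(x,u)\in\G$ is
\begin{equation}\label{TAN}
dZ_s=\sum_{j=0}^d\lambda_j(Z_s)\,dW^j_s,\qquad \lambda_j(x+z)=\s_j(x,u)+S_j(x,u)z .
\end{equation}
Its space-time semigroup is $P_s\varphi(t,x')=\E[\varphi(t+s,Z_s)\mid Z_0=x']$, with generator
\[
A^{x,u}=\partial_t+\lambda_0\cdot\nabla+\tfrac12\sum_{j=1}^d\tr(\lambda_j\lambda_j^\top\nabla^2).
\]
\item A multifunction with closed graph and nonempty values in a compact metric space has a Borel selection. All maximizers, minimizers, nearest points and companions below are chosen in this way.
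\end{enumerate}

\begin{Def}
A random vector $\Delta$ has \emph{size} $\rho$ if $|\E\Delta|\le Ch\rho$ and $\|\Delta\|_4\le C\sqrt h\,\rho$.
\end{Def}

If $\Delta$ has size $\rho$ and $a$ is a fixed vector with $|a|\le C\rho$, expanding the power gives
\begin{equation}\label{SIZE}
\E|a+\Delta|^p\le|a|^p+Ch\rho^p,\qquad p=2,4 .
\end{equation}

\begin{lem}\label{EXP}
For $(x,u)\in\G$ and $z,z'\in\R^m$ there is $u''\in U(x+z+z')$ such that
\[
f(x+z+z',u'',y)=f(x,u,y)+Bz+z'+\Delta,
\]
where $\Delta$ has size $|z|^2+\sqrt h\,|z|+|z'|$. Moreover, $Bz-z$ has size $|z|$.
\end{lem}

\begin{proof}
Let $u'$ be a companion of $(x,u)$ at $x+z$, and $u''$ a companion of $(x+z,u')$ at $x+z+z'$. By (\ref{COMP}) and (\ref{LIPS}), the coefficients of $h$ and of $\sqrt h\,y^j$ in $\Delta$ are $O(|z|^2+|z'|)$, and those of $hy^{ij}$ are $O(|z|+|z'|)$. Both assertions follow because $\E y=0$ and $\|y\|_4<\infty$.
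\end{proof}

\begin{Def}\label{FIT}
Given $\tau\in[h,1/2]$ and $\Lambda\ge1$, a symmetric $m\times m$ matrix $\Gamma$ is \emph{$\Lambda$-fitted} at $x$ if
\[
\Lambda^{-1}\big(\tau\,\s\s^\top(x,u)+\tau^2I\big)\le\Gamma\le\Lambda\tau I\qquad\text{for every }u\in U(x).
\]
\end{Def}

For such a matrix and every $u\in U(x)$,
\begin{equation}\label{STD}
\|\Gamma^{-1/2}\|\le\frac{\sqrt\Lambda}{\tau},\qquad
\|\Gamma^{-1/2}\s\|\le\sqrt{\frac\Lambda\tau},\qquad
\|\Gamma^{-1/2}S_j\Gamma^{1/2}\|\le\frac{K\Lambda}{\sqrt\tau}.
\end{equation}

\section{The Error Estimates for the Value Function}\label{EST}

\begin{teo}\label{MAIN}
Let Assumption \ref{A} hold and let $y$ have the Brownian law. Then, for all $x\in\R^m$,
\[
-Ch\le V(x)-J_0(x)\le Ch\log^3(1/h),
\]
where $C$ depends only on $K,T,m,d$.
\end{teo}

The next result applies in particular to disturbances with finitely many values, whose law does not depend on $h$.

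\begin{teo}\label{FINITE}
Let Assumption \ref{A} hold and let the law of $y$ have degree $D\ge2$. Then
\[
\sup_{x\in\R^m}|V(x)-J_0(x)|\le C\,h^{\frac{D-1}{D+2}}\log(1/h).
\]
\end{teo}

\begin{cor}\label{PC}
Let $U$ and the $\s_j$ be as in Remark \ref{CONST}, and let $g$ satisfy $iii)$ of Assumption \ref{A}. Let $V^h$ be the value of (\ref{SDE}) over the controls that are constant on each interval $[t_k,t_{k+1})$. Then
\[
0\le V-V^h\le Ch\log^3(1/h).
\]
\end{cor}

We derive the corollary first, and then turn to the two theorems.

\begin{proof}[Proof of Corollary \ref{PC}]
If $X$ solves (\ref{SDE}) with a constant control $u$, then, omitting $u$ from the coefficients,
\[
X_h-f(x,u,y_0)=\int_0^h\big(\s_0(X_s)-\s_0(x)\big)ds+\sum_{j\ge1}\int_0^h\big(\s_j(X_s)-\s_j(x)-S_j\s W_s\big)dW^j_s .
\]
By Taylor's formula this vector has size $h$.

Let $(x_k,u_k)$ be an optimal chain for (\ref{DP}) with the Brownian law, and let $X$ solve (\ref{SDE}) with $u_t=u_k$ on $[t_k,t_{k+1})$. Conditionally on $\F_{t_k}$, the increment of $X_{t_k}-x_k$ has size $|X_{t_k}-x_k|+h$. By (\ref{SIZE}) and Gronwall's inequality, $\|X_T-x_N\|_2\le Ch$. Thus $J_0-Ch\le V^h\le V$, and Theorem \ref{MAIN} applies.
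\end{proof}

The proofs of the theorems start from regularity estimates that are uniform in $h$. They are discrete counterparts of classical estimates for controlled diffusions; see \cite{K80,IL}.

\begin{prop}\label{REG}
The sequence $(J_k)$ extends to all $k\in\mathbb Z$ so that the following hold for every $k$.
\begin{description}
\item[$a)$] $Lip(J_k)\le C$ and $|J_k-J_{k+1}|\le Ch$.
\item[$b)$] $J_k(x)\ge\E[J_{k+1}(f(x,u,y))]$ for $(x,u)\in\G$.
\item[$c)$] For a constant $C_1$, the function $J_k+C_1|\cdot|^2$ differs by at most $C_1h$ from a convex function.
\item[$d)$] For $(x,u)\in\G$, $\s=\s(x,u)$ and $\zeta\in\R^d$,
\[
J_k(x+\s\zeta)+J_k(x-\s\zeta)-2J_k(x)\le C(|\zeta|^2+h).
\]
\end{description}
\end{prop}

\begin{proof}
{\bf $a)$ and $b)$.} Lemma \ref{EXP} with $z=0$, (\ref{SIZE}) and the Cauchy--Schwarz inequality give $Lip(J_k)\le(1+Ch)Lip(J_{k+1})$. In particular the supremum in (\ref{DP}) is attained. Taylor's formula gives $|J_{N-1}-g|\le C_0h$. The DP operator is monotone and commutes with adding constants, so $|J_k-J_{k+1}|\le C_0h$ for $0\le k<N$. The same two properties give $b)$ for the extension
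\[
J_k=g-C_0(k-N)h\quad(k>N),\qquad J_k=J_0-C_0kh\quad(k<0).
\]

{\bf $c)$.} Put $\rho(z,z')=(|z|^4+|z'|^2+h^2)^{1/2}$. We claim that for $0\le k\le N$ there are bounded Borel maps $p_k$ and constants $L_k\le C$ such that
\[
J_k(x+z+z')\ge J_k(x)+p_k(x)\cdot z-L_k\,\rho(z,z')\qquad\text{for all }x,z,z'.
\]
For $k=N$ take $p_N=\nabla g$. For the inductive step, let $u$ be optimal at $x$ and apply Lemma \ref{EXP}. By (\ref{SIZE}),
\[
\E\,\rho(Bz,z'+\Delta)^2\le(1+Ch)\rho(z,z')^2 .
\]
The claim follows with $p_k(x)=\E[B^\top p_{k+1}(f(x,u,y))]$ and $L_k=(1+Ch)L_{k+1}$.

Now take $z'=0$ and $C_1=\max_kL_k$. The function
\[
x'\mapsto\sup_x\big\{J_k(x)+p_k(x)\cdot(x'-x)-C_1|x'-x|^2\big\}
\]
lies between $J_k$ and $J_k+C_1h$, and it becomes convex on adding $C_1|x'|^2$.

{\bf $d)$.} Let $q\ge1$ be an integer and $s=qh$. Run the chain for $q$ steps from $x$, using at each step a companion of $(x,u)$. Put $\Sigma=\sqrt h\sum_{l<q}(y_l^1,\dots,y_l^d)$. By (\ref{LIPS}) and the orthogonality of martingale increments, $\|x_q-x-\s\Sigma\|_2\le Cs$. Hence $a)$ and $b)$ give
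\[
\E J_k(x+\s\Sigma)\le J_k(x)+Cs .
\]
Let $\psi$ be the convex function in $c)$, let $p\in\partial\psi(x)$, and set
\[
\psi_0(\zeta)=\psi(x+\s\zeta)-\psi(x)-p\cdot\s\zeta .
\]
Then $\psi_0$ is convex and nonnegative, and $\E\psi_0(\Sigma)\le Cs$.

For a unit vector $e$, the variable $e\cdot\Sigma/\sqrt s$ is centered, has variance one, and has bounded fourth moment. Its positive part therefore has mean at least $2\kappa$, for a constant $\kappa>0$. By the Cauchy--Schwarz inequality, $\mathbb P(e\cdot\Sigma\ge\kappa\sqrt s)\ge\kappa^2$.

By convexity, $\psi_0\ge\psi_0(\zeta)$ on some half-space containing $\zeta$. Consequently $\psi_0(\zeta)\le\kappa^{-2}Cs$ whenever $|\zeta|\le\kappa\sqrt s$. Apply this to $\pm\zeta$, with the smallest $q$ for which this condition holds.
\end{proof}

We now construct the supersolution. Fix $\tau\in[h,1/2]$. Let $v(t,x)$, $t\in\R$, be the piecewise linear interpolation of $v(t_k,\cdot)=J_k$. It has a Lipschitz constant $L\le C$, and
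\begin{equation}\label{SUPER}
v(t,x)\ge\E[v(t+h,f(x,u,y))],\qquad t\in\R,\ (x,u)\in\G .
\end{equation}
Define the inf-convolution
\[
w(t,x)=\min_{z'}\big\{v(t,x+z')+|z'|^2/\tau\big\}.
\]
A minimizer satisfies $|z'|\le L\tau$. The function $w$ is $L$-Lipschitz, and $v-L^2\tau\le w\le v$.

Let $\xi=(\xi_0,\xi')$ be a standard Gaussian vector in $\R\times\R^m$, with density $\gamma$. For $\Gamma\ge0$ let $\gamma_{t,x,\Gamma}$ be the law of $(t+\tau\xi_0,\,x+\Gamma^{1/2}\xi')$, and put
\[
\Phi(t,x,\Gamma)=\int w\,d\gamma_{t,x,\Gamma}.
\]
This function is smooth on $\{\Gamma>0\}$. By Proposition \ref{REG} $c)$ and Jensen's inequality, there is a constant $C_2\ge1$ such that
\begin{equation}\label{JENSEN}
\Phi(t,x,\Gamma+\Gamma')\ge\Phi(t,x,\Gamma)-C_2(\tr\Gamma'+\tau),\qquad\Gamma,\Gamma'\ge0 .
\end{equation}
Finally, set
\begin{equation}\label{H}
\begin{aligned}
\Xi(t,x,\Gamma)&=\Phi(t,x,\Gamma)+2C_2\tr\Gamma-\tau\log\det\Gamma,\\
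H(t,x)&=\inf_{\Gamma>0}\Xi(t,x,\Gamma).
\end{aligned}
\end{equation}

We need three lemmas. The first says that $w$ almost satisfies the Bellman inequality for the linearized dynamics.

\begin{lem}\label{AFF}
Let $(x,u)\in\G$, $t\in\R$, $z\in\R^m$ and $\rho=\tau+|z|^2$. Then
\begin{equation}\label{AFF1}
\E[w(t+h,f(x,u,y)+Bz)]\le w(t,x+z)+Ch\rho^2/\tau .
\end{equation}
If $y$ has the Brownian law, the tangent diffusion at $(x,u)$ also satisfies
\begin{equation}\label{AFF2}
(P_hw-w)(t,x+z)\le Ch\rho^2/\tau .
\end{equation}
\end{lem}

The second describes the optimal covariance.

\begin{lem}\label{MIN}
There is a constant $\Lambda$ such that the infimum in (\ref{H}) is attained and every minimizer is $\Lambda$-fitted at $x$. The function $H$ is $L$-Lipschitz, and
\begin{equation}\label{ENDS}
H(T,\cdot)\ge g-C\tau,\qquad H(0,\cdot)\le J_0+C\tau\log(1/\tau).
\end{equation}
\end{lem}

The third turns the inequality for one time step into an inequality for the generator. Brackets denote the pairing of a distribution with the Gaussian density.

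\begin{lem}\label{KEY}
Let $y$ have the Brownian law. For every $\Lambda'\ge1$ there are constants $C_*,C$ with the following property. If $\tau\ge C_*h\log^2(1/h)$ and $\Gamma$ is $\Lambda'$-fitted at $x$, then
\[
\langle A^{x,u}w,\gamma_{t,x,\Gamma}\rangle\le C\tau\qquad\text{for all }t\in\R,\ u\in U(x).
\]
\end{lem}

We postpone their proofs and deduce the theorems. It is enough to consider small $h$, because $V-g$ and $J_0-g$ are bounded.

\begin{proof}[Proof of Theorem \ref{MAIN}]
{\bf (The lower bound).} Let $(x_k,u_k)$ be an optimal chain from $x$. For $t\in[t_k,t_{k+1})$ put $b_t=\s(x_k,u_k)(W_t-W_{t_k})$ and
\[
\Sigma^0_t=\big(\s_j(x_k,u_k)+S_j(x_k,u_k)b_t\big)_{j=0,\dots,d}.
\]
Recursively, let $X^i_t=x+\sum_j\int_0^t\Sigma^i_{j,s}\,dW^j_s$, and let $\Sigma^{i+1}_t$ be a point of $F(X^i_t)$ nearest to $\Sigma^i_t$.

The difference $X^0_{t_k}-x_k$ is the sum over $l<k$ of the martingale increments $\int_{t_l}^{t_{l+1}}S_0(x_l,u_l)b_s\,ds$. Their second moments are $O(h^3)$. Therefore
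\[
\|X^0_T-x_N\|_2\le Ch,\qquad \|X^0_t-x_k-b_t\|_2\le Ch\quad(t_k\le t<t_{k+1}).
\]
By (\ref{COMP}), $\dist(\Sigma^0_t,F(x_k+b_t))\le C|b_t|^2$. Since $F$ is $d_H$-Lipschitz, we obtain $\|\Sigma^1_t-\Sigma^0_t\|_2\le Ch$ and, for $i\ge1$,
\[
\|\Sigma^{i+1}_t-\Sigma^i_t\|_2^2\le C\|X^i_t-X^{i-1}_t\|_2^2\le C\int_0^t\|\Sigma^i_s-\Sigma^{i-1}_s\|_2^2\,ds .
\]
By induction the left-hand side is at most $Ch^2(Ct)^i/i!$. So $(X^i,\Sigma^i)$ converges in $L^2$ to a pair $(X,\Sigma)$ with $\Sigma_t\in F(X_t)$ a.e. and $\|X_T-x_N\|_2\le Ch$. Selecting a control that realizes $\Sigma_t$ gives an admissible pair. Hence $V(x)\ge J_0(x)-Ch$.

{\bf (Choice of $\tau$).} Let $\Lambda$ be as in Lemma \ref{MIN}. Suppose that $\Gamma$ is $\Lambda$-fitted at $x$, that $|x'-x|\le\sqrt\tau$, and that $\Gamma/2\le\Gamma'\le2\Gamma$. By (\ref{LIPS}), for every $u'\in U(x')$ there is $u\in U(x)$ with
\[
\s\s^\top(x',u')\le2\s\s^\top(x,u)+C\tau I .
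\]
Thus $\Gamma'$ is $\Lambda'$-fitted at $x'$, for a constant $\Lambda'$ independent of $\tau$. Take $C_*$ from Lemma \ref{KEY} for this $\Lambda'$, and set $\tau=C_*h\log^2(1/h)$.

{\bf (Transport of the covariance).} Let $(X,u)$ be any admissible pair, and let $0\le s<s+\delta\le T$ with $\delta\le1$. Let $\Gamma_s$ be an $\F_s$-measurable minimizer in (\ref{H}) at $(s,X_s)$. For $t\ge s$ put
\[
\Gamma_t=Y_tY_t^\top,\qquad dY_t=\sum_{j=0}^dS_j(X_t,u_t)Y_t\,dW^j_t,\qquad Y_s=\Gamma_s^{1/2}.
\]
Let $\theta$ be the minimum of $s+\delta$ and the first time at which
\[
|X_t-X_s|\ge\sqrt\tau\qquad\text{or}\qquad\|\Gamma_s^{-1/2}Y_t-I\|\ge1/4 .
\]
On $[s,\theta]$ the matrix $\Gamma_t$ is $\Lambda'$-fitted at $X_t$. By Doob's inequality, $\mathbb P(\theta<s+\delta)\le C_\tau\delta$, where $C_\tau$ depends on $\tau$ but not on $s$ or $\delta$.

For fixed $\xi'$, the process $X_t+Y_t\xi'$ has coefficients $\s_j(X_t,u_t)+S_j(X_t,u_t)Y_t\xi'$. These are the coefficients of the tangent diffusion at $(X_t,u_t)$, evaluated at that point. Since
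\[
\Phi(t,X_t,\Gamma_t)=\int w(t+\tau\xi_0,X_t+Y_t\xi')\gamma(\xi)\,d\xi,
\]
It\^o's formula shows that the drift of $\Phi(t,X_t,\Gamma_t)$ equals $\langle A^{X_t,u_t}w,\gamma_{t,X_t,\Gamma_t}\rangle$. This computation is made first for mollifications of $w$. It passes to the limit because the derivatives of $\Phi$ are integrals of $w$ against derivatives of a Gaussian density.

By Lemma \ref{KEY}, this drift is at most $C\tau$ on $[s,\theta]$. The drift of $\tr\Gamma_t$ is at most $C\tr\Gamma_t\le C\tau$. The drift of $\log\det\Gamma_t$ is $2\tr S_0-\sum_{j\ge1}\tr S_j^2$, which is bounded. The stochastic integrands are bounded up to $\theta$, and so
\[
\E H(\theta,X_\theta)\le\E\,\Xi(\theta,X_\theta,\Gamma_\theta)\le\E H(s,X_s)+C\tau\delta .
\]

{\bf (Conclusion).} Since $H$ is Lipschitz, conditioning on $\F_\theta$ gives
\[
\E|H(s+\delta,X_{s+\delta})-H(\theta,X_\theta)|\le C\sqrt\delta\;\mathbb P(\theta<s+\delta)\le CC_\tau\delta^{3/2}.
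\]
Sum over a uniform partition of $[0,T]$ and let $\delta\to0$ with $h$ fixed. This yields $\E H(T,X_T)\le H(0,x)+C\tau$. By (\ref{ENDS}),
\[
\E g(X_T)\le J_0(x)+C\tau\log(1/\tau)\le J_0(x)+Ch\log^3(1/h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{FINITE}]
Let $y,\tilde y$ have two laws of degree $D$, with value functions $J_k,\tilde J_k$. Set
\[
\tau=h^{\frac{D-1}{D+2}},\qquad\eps=h/\tau,\qquad\text{so that}\qquad\sqrt\tau\,\eps^{(D+1)/2}=h\tau .
\]
We prove that $\tilde J_0\le J_0+C\tau\log(1/\tau)$. The theorem then follows from Theorem \ref{MAIN}, by taking either of the two laws to be Brownian.

Construct $w$ and $H$ from $(J_k)$. Fix $t$ and $(x,u)\in\G$, and let $\Gamma$ be a minimizer at $(t,x)$. For $\eta\in\R^{d+d^2}$ define
\[
\chi(\eta)=\Phi\big(t+h,f(x,u,\eta),B(\eta)\Gamma B(\eta)^\top\big)-w(t,x).
\]
Integrating (\ref{AFF1}) against $\gamma_{t,x,\Gamma}$ gives
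\begin{equation}\label{CHI}
\E\chi(y)\le\Phi(t,x,\Gamma)-w(t,x)+Ch\tau .
\end{equation}

To replace $y$ by $\tilde y$, write
\[
\chi(\eta)=\int\bar w\big(\xi_0,\bar a(\eta)+\bar B(\eta)\xi'\big)\gamma(\xi)\,d\xi,
\]
where $\bar a=\Gamma^{-1/2}(f-x)$, $\bar B=\Gamma^{-1/2}B\Gamma^{1/2}$ and
\[
\bar w(\xi)=w(t+h+\tau\xi_0,x+\Gamma^{1/2}\xi')-w(t,x).
\]
We have $|\bar w(\xi)|\le C\sqrt\tau(1+|\xi|)$. By (\ref{STD}), $\bar a$ and $\bar B-I$ are affine in $\eta$, with coefficients $O(\sqrt\eps)$. Hence $|\chi(\eta)|\le C\sqrt\tau(1+\sqrt\eps|\eta|)$ for all $\eta$.

If $\sqrt\eps|\eta|$ is less than a small constant, then $|\bar a|\le1$ and $\|\bar B-I\|\le1/2$. In this region we change variables and differentiate the Gaussian density, which gives $|\nabla^l\chi|\le C\sqrt\tau\,\eps^{l/2}$ for $l\le D+1$. Together, the two bounds show that $\chi$ differs from its Taylor polynomial of degree $D$ at $0$ by at most $C\sqrt\tau(\sqrt\eps|\eta|)^{D+1}$, for every $\eta$. Thus $|\E\chi(y)-\E\chi(\tilde y)|\le Ch\tau$, and (\ref{CHI}) holds for $\tilde y$ as well.

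Now write $B=B(\tilde y)$ and $\Gamma_+=B\Gamma B^\top+h^4I$. The term $h^4I$ changes $\Phi$ by at most $Ch^2$, and $\E\tr\Gamma_+\le\tr\Gamma+Ch\tau$. Treating separately the cases $\|B-I\|\le1/2$ and $\|B-I\|>1/2$, we find
\[
\log\det\Gamma_+-\log\det\Gamma\ge2\tr(B-I)-C\|B-I\|^2-C\log(1/h)\|B-I\|^4 .
\]
The expectation of the right-hand side is at least $-Ch$. Using $\Gamma_+$ as a competitor in (\ref{H}), we conclude that
\[
\E H(t+h,f(x,u,\tilde y))\le H(t,x)+Ch\tau .
\]
Backward induction in (\ref{DP}), together with (\ref{ENDS}), gives
\[
\tilde J_0\le H(0,\cdot)+C\tau\le J_0+C\tau\log(1/\tau).\qedhere
\]
\end{proof}

It remains to prove the three lemmas.

\begin{proof}[Proof of Lemma \ref{AFF}]
Let $z'$ be a minimizer in the definition of $w(t,x+z)$, and take $u''$ and $\Delta$ from Lemma \ref{EXP}. Since $|z'|\le L\tau$ and $h\le\tau$, the vector $\Delta$ has size $\rho$. Let $\Delta'$ be any other random vector of size $\rho$. By the definition of $w$, (\ref{SUPER}) and (\ref{SIZE}),
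\begin{align*}
&\E\,w(t+h,f(x,u,y)+Bz+\Delta')\\
&\qquad\le\E\,v(t+h,f(x+z+z',u'',y))+\tau^{-1}\E|z'+\Delta-\Delta'|^2\\
&\qquad\le v(t,x+z+z')+\tau^{-1}|z'|^2+Ch\rho^2/\tau\\
&\qquad=w(t,x+z)+Ch\rho^2/\tau .
\end{align*}
The choice $\Delta'=0$ gives (\ref{AFF1}).

For (\ref{AFF2}), let $Z$ solve (\ref{TAN}) with $Z_0=x+z$. Then $Z_h=f(x,u,y_0)+B(y_0)z+\Delta'$, where
\[
\Delta'=\int_0^hS_0(Z_s-Z_0)\,ds+\sum_{j\ge1}\int_0^hS_j(Z_s-Z_0-\s W_s)\,dW^j_s .
\]
For $s\le h$, the usual moment estimates give
\[
\|Z_s-x\|_4\le C(\sqrt h+|z|),\qquad\|Z_s-Z_0-\s W_s\|_4\le C(h+\sqrt h\,|z|).
\]
Since $\E W_s=0$, it follows that $\Delta'$ has size $h+\sqrt h\,|z|\le2\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{MIN}]
We omit the arguments $(t,x)$. By (\ref{JENSEN}),
\[
\Xi(\Gamma)\ge v-C\tau+C_2\tr\Gamma-\tau\log\det\Gamma .
\]
Hence the infimum is attained. It is at least $v-C\tau$, because $a-\tau\log a\ge0$ for $a>0$. The competitor $\tau^2I$ gives $H\le v+C\tau\log(1/\tau)$. This proves (\ref{ENDS}). The function $H$ is $L$-Lipschitz because it is an infimum of $L$-Lipschitz functions.

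Let $\Gamma$ be a minimizer. Comparing it with $\Gamma/2$ and using (\ref{JENSEN}), we get
\[
0\ge\Xi(\Gamma)-\Xi(\Gamma/2)\ge\tfrac12C_2\tr\Gamma-C_2\tau-m\tau\log2 .
\]
Therefore $\tr\Gamma\le C\tau$.

Next fix $u\in U(x)$ and put $\s=\s(x,u)$. Apply Proposition \ref{REG} $d)$ at $x+z$, with a companion of $(x,u)$. By (\ref{LIPS}) and the Lipschitz continuity of $v$, for all $t',z,\zeta$,
\[
w(t',x+z+\s\zeta)+w(t',x+z-\s\zeta)-2w(t',x+z)\le C(|\zeta|^2+|z|^2+\tau).
\]
Integrate with $(t',x+z)$ distributed as $\gamma_{t,x,\Gamma}$, and with $\zeta$ an independent centered Gaussian vector of covariance $\tau I$. This gives $\Phi(\Gamma+\tau\s\s^\top)\le\Phi(\Gamma)+C\tau$. Since $w$ is Lipschitz, the matrix $\Gamma'=\tau\s\s^\top+\tau^2I$ satisfies
\[
\Phi(\Gamma+\Gamma')\le\Phi(\Gamma)+C\tau,\qquad\tr\Gamma'\le C\tau .
\]
The inequality $\Xi(\Gamma+\Gamma')\ge\Xi(\Gamma)$ now yields
\[
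\log\det\big(I+\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}\big)\le C .
\]
Thus $\Gamma'\le e^C\Gamma$, which is the remaining inequality in Definition \ref{FIT}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{KEY}]
Constants in this proof may depend on $\Lambda'$. Subtracting a constant from $w$, assume that $w(t,x)=0$. We use $\xi$ as coordinates for the space-time point $(t+\tau\xi_0,x+\Gamma^{1/2}\xi')$, so that $\gamma_{t,x,\Gamma}$ becomes $\gamma(\xi)\,d\xi$. Put
\[
A=A^{x,u},\qquad\eps=h/\tau,\qquad\ell=\lceil2\log(1/h)\rceil,\qquad R_0^2=16(\ell+1).
\]
Since $w$ is Lipschitz,
\begin{equation}\label{GROW}
|P_sw(\xi)|\le C(1+|\xi|),\qquad0\le s\le h .
\end{equation}

{\bf (Powers of the adjoint).} In the new coordinates,
\[
\tau A=\partial_{\xi_0}+\mu_0\cdot\nabla_{\xi'}+\tfrac12\sum_{j\ge1}\tr(\mu_j\mu_j^\top\nabla^2_{\xi'}),
\]
where $\mu_0=\tau\Gamma^{-1/2}\lambda_0$ and $\mu_j=\sqrt\tau\,\Gamma^{-1/2}\lambda_j$ for $j\ge1$. By (\ref{STD}), these are affine functions of $\xi'$ with bounded coefficients.

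Let $A^*$ be the formal adjoint of $A$. The operator $p\mapsto\gamma^{-1}\tau A^*(p\gamma)$ is a linear combination, with bounded coefficients, of products of at most four of the operators $\xi_i$ and $\partial_i-\xi_i$. Hence
\[
(\tau A^*)^k\gamma=p_k\gamma,
\]
where $p_k$ is a polynomial of degree at most $4k$.

For $p=\sum a_\alpha\xi^\alpha$ and $R\ge1$ set $[p]_R=\sum|a_\alpha|R^{|\alpha|}$. This norm bounds $|p(\xi)|$ for $|\xi|\le R$. On polynomials of degree at most $R^2$, each of $\xi_i$ and $\partial_i$ increases it by a factor of at most $R$. Therefore $[p_k]_R\le(C_3R^4)^k$ whenever $R^2\ge4k$, for a constant $C_3$.

Choose $C_*$ so large that $\tau\ge C_*h\log^2(1/h)$ implies $3C_3R_0^4\,\eps\le1$. Taking $R=\max(R_0,|\xi|)$, we obtain
\begin{equation}\label{PK}
\eps^k|p_k(\xi)|\le3^{-k}\max(1,|\xi|/R_0)^{4k}\le3^{-k}e^{|\xi|^2/8},\qquad0\le k\le\ell+1 .
\end{equation}

{\bf (Inversion of the time step).} Let $\phi(s)=\int P_{sh}w\;\gamma\,d\xi$ for $0\le s\le1$. This function is smooth, and
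\begin{equation}\label{DER}
\phi^{(k)}(s)=\eps^k\int P_{sh}w\;p_k\,\gamma\,d\xi .
\end{equation}
Indeed, for a mollification of $w$ this follows from the backward Kolmogorov equation of the affine diffusion (\ref{TAN}) and integration by parts. The identities persist under uniform convergence of $w$. In particular, $\phi'(0)=h\langle Aw,\gamma\rangle$.

Define $\beta_k$ by $s/(e^s-1)=\sum_k\beta_ks^k$. Equivalently,
\[
\beta_0=1,\qquad\sum_{k<i}\frac{\beta_k}{(i-k)!}=0\quad(i\ge2).
\]
As $\sum_{i\ge2}1/i!<1$, induction gives $|\beta_k|\le1$. For $k<\ell$, expand $\phi^{(k)}(1)-\phi^{(k)}(0)$ by Taylor's formula, with the remainder expressed through $\phi^{(\ell+1)}$. Multiply by $\beta_k$ and sum. The terms in $\phi''(0),\dots,\phi^{(\ell)}(0)$ cancel, leaving
\[
\Big|\sum_{k<\ell}\beta_k\big(\phi^{(k)}(1)-\phi^{(k)}(0)\big)-\phi'(0)\Big|\le\max_{[0,1]}|\phi^{(\ell+1)}|.
\]
By (\ref{GROW})--(\ref{DER}), the right-hand side is at most $C3^{-\ell}\le Ch^2$. We have shown that
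\begin{equation}\label{INV}
h\langle Aw,\gamma\rangle\le\int(P_hw-w)\,\pi\,\gamma\,d\xi+Ch^2,\qquad\pi=\sum_{k<\ell}\beta_k\eps^kp_k .
\end{equation}

{\bf (Positivity of the weight).} By (\ref{PK}), $1/2\le\pi\le3/2$ on the ball $|\xi|\le R_0$. On this ball we may therefore use the one-sided bound (\ref{AFF2}). Since $|\Gamma^{1/2}\xi'|^2\le\Lambda'\tau|\xi|^2$, the contribution of the ball to (\ref{INV}) is at most
\[
Ch\tau\int(1+|\xi|^2)^2\gamma\,d\xi\le Ch\tau .
\]
Outside the ball, $|\pi|\le\frac32e^{|\xi|^2/8}$. By (\ref{GROW}), the remaining contribution is at most
\[
C\int_{|\xi|>R_0}(1+|\xi|)e^{-3|\xi|^2/8}\,d\xi\le Ce^{-R_0^2/4}\le Ch^2 .
\]
Dividing (\ref{INV}) by $h$ completes the proof.
\end{proof}

\section{The Sharpness of the Estimates}\label{SHARP}

Take $m=d=3$, $g(x)=x_3$ and initial state $0$. Let $e(s)=(\cos s,\sin s)$ and $\bar W=(W^2,W^3)$. The control is $u=(a,b)$, with $a$ a unit vector of $\R^2$ and $b\in[-1,1]$. The dynamics are
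\[
dX^1=dW^1,\qquad dX^2=(a-e(X^1))\cdot d\bar W,\qquad dX^3=r(X,u)\,dt .
\]
Let $\hat J_0$ be the DP value for the Brownian law when $S_j$ is replaced by $D_x\s_j$ in (\ref{F}). This is the scheme in which the control is frozen during each period.

\begin{prop}
There is $\kappa>0$ such that the following hold for small $h$.
\begin{description}
\item[$1)$] With no constraints and $r=-|a-e(x_1)|^2$, we have $V(0)-V^h(0)\ge\kappa h$.
\item[$2)$] With $r=b$ and the two constraints $b\le\pm\frac12\tanh x_2$, we have $V(0)-\hat J_0(0)\ge\kappa\sqrt h$.
\item[$3)$] With $r=b\tanh x_2$ and the constraint $a=e(x_1)$, we have $\hat J_0(0)-V(0)\ge\kappa\sqrt h$.
\end{description}
\end{prop}

By $1)$, the power of $h$ in Corollary \ref{PC} is optimal. In $2)$ all data are smooth, $U$ is $d_H$-Lipschitz, and the constraints do not affect the diffusion coefficient. They are, however, dependent where both are active. So the Lipschitz property studied in \cite{PS} does not by itself give order one. In $3)$ Assumption \ref{A} holds with $S_j=0$ for $j\ge1$, and the error is due to freezing the control.

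\begin{proof}
In each case $V(0)=0$, attained by $a_t=e(W^1_t)$ and $b_t=0$.

$1)$ If $a$ is $\F_{t_k}$-measurable, then $\E|a-e(W^1_t)|^2\ge2(1-\exp(-(t-t_k)/2))$ for $t\ge t_k$. Integrate over each period and sum.

$2)$ The second coordinate $Z_k$ of the chain satisfies
\begin{gather*}
Z_{k+1}-Z_k=(a_k-e(W^1_{t_k}))\cdot(\bar W_{t_{k+1}}-\bar W_{t_k})-\zeta_k,\\
\zeta_k=e'(W^1_{t_k})\cdot\int_{t_k}^{t_{k+1}}(W^1_s-W^1_{t_k})\,d\bar W_s .
\end{gather*}
By rotation invariance, $\zeta_k$ is independent of $\F_{t_k}$ and has the law of $h\int_0^1W^1dW^2$. Reversing the signs of all Brownian increments in the $k$-th period preserves $\zeta_k$ and reverses the first term. The later variables $\zeta_l$ are jointly independent of $\F_{t_{k+1}}$. Hence, for every policy,
\[
\E[Z_k\mid\zeta_0,\dots,\zeta_{N-1}]=-\sum_{l<k}\zeta_l .
\]
The second and fourth moments of this sum then give $\E|Z_k|\ge C^{-1}h\sqrt k$.

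Put $m_k=\E\min(1,|Z_k|)$ and $\mathcal L=h\sum_{k<N}m_k$. The function $\varphi(s)=s^4/(1+|s|^3)$ satisfies
\[
|\varphi''(s)|\le C\min(1,s^2),\qquad|s|\le2\varphi(s)+\min(1,|s|).
\]
Since $Z$ is a martingale, Taylor's formula gives $\E\varphi(Z_{l+1})-\E\varphi(Z_l)\le Chm_l+Ch^2$. It follows that
\[
C^{-1}h\sqrt k\le m_k+C\mathcal L+Ch .
\]
Multiplying by $h$ and summing over $k$ gives $\mathcal L\ge C^{-1}\sqrt h$ for small $h$. The expected utility is at most $-\frac h2\sum_k\E|\tanh Z_k|\le-\mathcal L/4$.

$3)$ The same lower bound for $\mathcal L$ holds. The choice $b_k=\operatorname{sign}Z_k$ has expected utility at least $\mathcal L/2$.
\end{proof}

\section{An Application to Asset Allocation}\label{APP}

Consider a fund that invests the fractions $u\in\R^n$ of its wealth in risky assets and the rest in a riskless one. As in \cite{PS}, a regulator limits its exposure. Unlike \cite{PS}, we assume that there are no transaction costs.

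The first state variable $X^1$ is the logarithm of discounted wealth. The others are uncontrolled diffusions describing market factors and liabilities. With excess returns $\mu(x)\in\R^n$ and volatilities $\nu(x)\in\R^{n\times d}$,
\[
dX^1_t=\big(u_t\cdot\mu(X_t)-\tfrac12|\nu(X_t)^\top u_t|^2\big)dt+u_t^\top\nu(X_t)\,dW_t .
\]
The volatility of the portfolio may not exceed a cap $\alpha(x)$, which can depend on the solvency of the fund:
\[
c(u,x)=|\nu(x)^\top u|^2-\alpha(x)^2\le0 .
\]
The control enters the diffusion coefficient, which degenerates at $u=0$. We do not assume that the utility is concave.

\begin{prop}
Let $\mu,\nu,\alpha$ and the coefficients of the factors be bounded, with bounded Lipschitz derivatives. Let $\nu\nu^\top\ge\delta_0I$ and $\alpha\ge\delta_0$ for some $\delta_0>0$, and let $g$ have a bounded Lipschitz gradient. Then Theorems \ref{MAIN} and \ref{FINITE} apply to this problem, with $S_j$ given by (\ref{SJ}). For the Brownian law, an optimal policy of (\ref{DP}) determines a continuous-time strategy that respects the cap and loses at most $Ch\log^3(1/h)$ in expected utility.
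\end{prop}

\begin{proof}
Take $\mathcal N=\R^n$. The sets $U(x)$ contain $0$ and are uniformly bounded. On their graph,
\[
Q=4|\nu\nu^\top u|^2+\alpha^2-|\nu^\top u|^2\ge\min(1,4\delta_0)\,\delta_0^2 .
\]
Proposition \ref{LICQ} therefore gives Assumption \ref{A}. The strategy is the admissible pair constructed in the first step of the proof of Theorem \ref{MAIN}. Its expected utility is at least $J_0-Ch\ge V-Ch\log^3(1/h)$.
\end{proof}

\end{document}
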